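\documentclass[a4paper,fleqn,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\setlist[enumerate,1]{label={(\roman*)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\norm}[2][]{\left\|#2\right\|_{#1}}
\newcommand{\ketbra}[2]{|#1\rangle\langle#2|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\ed}{\mathop{}\!\mathrm{d}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
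\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tp}{\mathsf{T}}

\title{Single-copy criteria for asymptotic transformations of boxes with side information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Relative submajorization asks for a trace nonincreasing completely positive map whose values on a tuple of positive operators, or box, obey several lower bounds and one upper bound. We allow the lower-bounded operators to be correlated with a quantum system on which the map does not act. This includes boxes whose state is chosen anew for every copy. In finite dimensions, with invertible operators in the upper bound, we prove that a transformation exists asymptotically iff, for every $\alpha\ge1$, each lower bound can be met on a single copy by a completely positive map that contracts the norm underlying the sandwiched R\'enyi divergence of order $\alpha$. We derive this from a single-copy criterion for tensor powers of semidefinite programs with finitely many completely positive lower and nondegenerate upper constraints. We also find the optimal exponent when the lower constraints are replaced with one linear equation, provided that its positive solutions form a bounded set containing an invertible operator. Under this assumption we obtain the success exponent of exact heralded transformations with side information. Both general results are expressed through complex interpolation of finitely many norms on one copy.
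\end{abstract}

\section{Introduction}

In the resource theory of asymmetric distinguishability \cite{WW}, a device emits one of several known states and the experimenter processes it without knowing which. Relative submajorization \cite{Renes} brings error probabilities into this picture by relaxing the equations for the output states to inequalities. Its asymptotic form was characterized by Perry, Vrana and Werner for pairs \cite{PVW}, and by Bunth and Vrana for boxes $(\rho_1,\ldots,\rho_m,\sigma)$ \cite{BV}. The answer involves only the sandwiched R\'enyi divergences of the pairs $(\rho_i,\sigma)$. It was later extended to several upper bounds, as long as the operators in them commute \cite{BVeq}.

Two features of this model limit its scope. All copies share the same index $i$, so the relations between the $\rho_i$ play no role in the limit. In addition, $T(\rho)\ge p\rho'$ is weaker than the equation $T(\rho)=p\rho'$ that describes an exact transformation with a success flag. We address the first limitation by letting $\rho_i$ act on $\cR\otimes\cH$, where the experimenter has no access to the \emph{side information} $\cR$, as in quantum majorization \cite{Gour}. A classical $\cR$ records an index that changes from copy to copy, while a quantum $\cR$ turns the problem into the comparison of two channels under post-processing. We address the second by treating the equation itself.

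All Hilbert spaces are finite dimensional. For invertible positive $\sigma,\sigma'$ and a completely positive map $T$ let
\begin{equation}\label{eq:alphanorm}
\norm[\alpha,\sigma]{X}=\norm[\alpha]{\sigma^{\frac{1-\alpha}{2\alpha}}X\sigma^{\frac{1-\alpha}{2\alpha}}},\qquad
\norm[\alpha]{T}=\max_{X\ge0,\,X\ne0}\frac{\norm[\alpha,\sigma']{T(X)}}{\norm[\alpha,\sigma]{X}}.
\end{equation}
The sandwiched divergence of a state is $\widetilde D_\alpha(\rho\|\sigma)=\frac{\alpha}{\alpha-1}\log_2\norm[\alpha,\sigma]{\rho}$, see \cite{Beigi}. We prove the following.
\begin{enumerate}
\item\label{it:one} There are completely positive trace nonincreasing maps $T_n$ with
\begin{equation}\label{eq:asymptotic}
\forall i:\ (\id\otimes T_n)(\rho_i^{\otimes n})\ge2^{-o(n)}{\rho_i'}^{\otimes n},\qquad T_n(\sigma^{\otimes n})\le{\sigma'}^{\otimes n}
\end{equation}
iff for every $i$ and every $\alpha\ge1$ some completely positive map $T$ on \emph{one} copy satisfies $(\id\otimes T)(\rho_i)\ge\rho_i'$ and $\norm[\alpha]{T}\le1$. The factor $2^{-o(n)}$ can then be chosen inverse polynomial (Theorem~\ref{thm:boxes}).
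\item\label{it:two} A single-copy criterion holds for every finite system
\begin{equation}
J\ge0,\qquad\cK_i^{\otimes n}(J)\ge2^{-o(n)}A_i^{\otimes n},\qquad\cL_j^{\otimes n}(J)\le B_j^{\otimes n}
\end{equation}
in which $\cK_i,\cL_j$ are completely positive, $A_i\ge0$, and $B_j$ and $\cL_j^*(I)$ are positive definite (Theorem~\ref{thm:lower}). The order $\alpha$ is replaced with a labelling of the unit circle by the upper constraints. This covers boxes with finitely many noncommuting invertible $\sigma_j$.
\item\label{it:three} Replace the lower constraints in \ref{it:two} with one linear equation $\cK^{\otimes n}(J)=A^{\otimes n}$, and suppose that for $n=1$ its positive solutions form a bounded set containing an invertible operator. The least factor by which the upper bounds must be multiplied to make the system solvable has an exponent given by a single-copy formula (Theorem~\ref{thm:equation}). In this formula the unknown is no longer required to be positive.
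\end{enumerate}

Statement \ref{it:one} is an asymptotic converse of the Riesz--Thorin theorem. The maps allowed in \eqref{eq:asymptotic} are contractive for all $\alpha$ at once, and it turns out to be enough to have a different map for each $\alpha$. For fixed $\alpha$ the condition is a finite dimensional convex program. The conditions in \ref{it:two} and \ref{it:three} contain no regularization, but they do involve holomorphic functions with values in the single-copy space. We do not treat two simultaneous equations, so exact \emph{deterministic} transformations are not covered.

The semiring method of \cite{PVW,BV,BVeq} evaluates the monotones by pinching. This is not available here, because one lower bound already involves many noncommuting conditional states. We instead view a permutation invariant solution as a polynomial. The upper constraints bound it on a union of convex bodies, and the other constraint prescribes it on a linear subspace. Theorems of Poletsky and of Ohsawa and Takegoshi then produce the polynomial. For \ref{it:three} the resulting operator need not be positive, and most of the work goes into restoring positivity while keeping the equation exact.

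With one lower and one upper constraint the value of the program is multiplicative by semidefinite duality (compare \cite{MS}). Multiplicativity fails for an equation, as shown by the hedging example of Molina and Watrous \cite{MW}. Frenkel, Mosonyi, Vrana and Weiner \cite{FMVW} showed that domination by the tensor powers of two operators is governed by their weighted geometric means. The closest work in method is that of Roy \cite{Roy}, who uses interpolation on labelled circles and analytic discs to classify the additive R\'enyi divergences of faithful pairs and the multiplicative matrix means, and who also considers heralded transformations of such pairs. Our results concern operator-valued lower bounds and equations given by general maps, which is what side information requires.

Section~\ref{sec:preliminaries} collects the tools from representation theory and complex analysis. Section~\ref{sec:boxes} defines the boxes and the associated programs. We prove \ref{it:two} in Section~\ref{sec:lower} and \ref{it:three} in Section~\ref{sec:equation}. Section~\ref{sec:conditions} returns to boxes, and Section~\ref{sec:discrimination} applies the results to state discrimination.

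\section{Preliminaries}\label{sec:preliminaries}

We write $\poly(n)$ for a polynomial that depends only on the single-copy data and may change from line to line. The Schatten norms are $\norm[p]{\cdot}$, and $X>0$ means that $X$ is positive definite.

Let $\cE$ be a Hilbert space. An operator $J$ on $\cE^{\otimes n}$ is \emph{symmetric} if it commutes with the permutations of the factors. Its \emph{symbol} is
\begin{equation}
J[Z]=\Tr JZ^{\otimes n},\qquad Z\in\cB(\cE).
\end{equation}
This is a bijection between symmetric operators and homogeneous polynomials of degree $n$, and $J^*[Z]=\overline{J[Z^*]}$. Let $J\odot J'$ be the average of $J\otimes J'$ over all permutations. Its symbol is the product of the two symbols, and it is positive if both factors are.

We identify $\cE\otimes\C^d$ with the space of $\dim\cE\times d$ matrices, so that $\langle v^{\otimes n},(J\otimes I)u^{\otimes n}\rangle=J[uv^*]$. If $J\ge0$, then its symbol is monotone on positive operators and
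\begin{equation}\label{eq:CS}
|J[uv^*]|^2\le J[uu^*]\,J[vv^*].
\end{equation}
The next lemma collects standard consequences of Schur--Weyl duality. Its first part is a form of the postselection technique \cite{CKR}.

\begin{lemma}\label{lem:symbols}
\leavevmode
\begin{enumerate}
\item\label{it:op} A symmetric $J$ satisfies $\norm[\infty]{J}\le\poly(n)\max_{\norm[1]{Z}\le1}|J[Z]|$. If $J\ge0$, the maximum is attained at a state.
\item\label{it:tr} A symmetric $J$ satisfies $\norm[1]{J}\le\poly(n)\max_U|J[U]|$, where $U$ ranges over the unitaries.
\item\label{it:pos} A symmetric $J$ is positive iff $J\otimes I$ is positive on $\Sym^n(\cE\otimes\cE)$.
\item\label{it:twirl} For every $M\ge0$ on $\Sym^n(\cE\otimes\C^d)$ there is a symmetric $J\ge0$ such that $M\le J\otimes I$ on this subspace and, for all $u$,
\begin{equation}
J[uu^*]\le\poly(n)\max_{U\in U(d)}\langle(uU)^{\otimes n},M(uU)^{\otimes n}\rangle.
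\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
We use the following decompositions \cite{GW}. The space $\cE^{\otimes n}$ is $\bigoplus_\lambda V_\lambda\otimes\C^{m_\lambda}$, where the $V_\lambda$ are inequivalent irreducible representations of $U(\cE)$, and the symmetric operators are those of the form $J=\bigoplus_\lambda J_\lambda\otimes I$. Moreover, $\Sym^n(\cE\otimes\C^d)=\bigoplus_\lambda V_\lambda\otimes W_\lambda$, where the nonzero $W_\lambda$ are inequivalent irreducible representations of $U(d)$, and $J\otimes I$ acts here as $\bigoplus_\lambda J_\lambda\otimes I_{W_\lambda}$. The dimension $s$ of this space is at most $\poly(n)$.

First let $d=\dim\cE$. Then every $\lambda$ occurs, which proves \ref{it:pos} and shows that the restriction of $J\otimes I$ has norm $\norm[\infty]{J}$. The projection onto the symmetric subspace is $s\int\ketbra{u}{u}^{\otimes n}\ed u$, with the uniform probability measure on unit vectors. Inserting it on both sides gives the bound in \ref{it:op} with the factor $s^2$. The claim about states follows from \eqref{eq:CS}. By the Cauchy--Schwarz inequality and Schur orthogonality,
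\begin{equation}
\norm[1]{J}^2\le\sum_\lambda(\dim V_\lambda)^2\cdot\sum_\lambda\frac{m_\lambda^2\norm[2]{J_\lambda}^2}{\dim V_\lambda}=s\int|J[U]|^2\ed U,
\end{equation}
which proves \ref{it:tr}.

For \ref{it:twirl} let $\bar M$ be the average of $M$ over $U(d)$. Its support contains that of $M$, and its inverse on the support is invariant. Hence $\Tr M\bar M^{-1}=\Tr\bar M\bar M^{-1}\le s$, and so $M\le s\bar M$. By Schur's lemma $s\bar M=\bigoplus_\lambda J_\lambda\otimes I_{W_\lambda}$ with $J_\lambda\ge0$. These blocks, together with zero for the missing $\lambda$, define $J$.
\end{proof}

Let $(N_j)_{j\in\Lambda}$ be finitely many norms on a finite dimensional complex vector space $V$. A \emph{labelling} is a measurable map $\pi:\T\to\Lambda$ on the unit circle, which carries the uniform probability measure. A \emph{disc} is a bounded holomorphic map $F$ from the open unit disc to $V$, and we also write $F$ for its radial boundary values. Following \cite{CCRSW}, the interpolated norm is
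\begin{equation}
N_\pi(z)=\inf_{F(0)=z}\ \esssup_{\zeta\in\T}N_{\pi(\zeta)}(F(\zeta)).
\end{equation}
For a constant labelling $j$ it equals $N_j$. If a homogeneous polynomial $P$ of degree $n$, with values in a normed space, has norm at most $1$ on the unit ball of every $N_j$, then the maximum principle gives
\begin{equation}\label{eq:maximum}
\norm{P(z)}\le N_\pi(z)^n.
\end{equation}
For a bounded measurable real function $w$ on $\T$ there is an outer function $h$, bounded and with bounded inverse, such that $|h|=e^w$ on $\T$ and $h(0)=\exp\int w$. Multiplying discs by such functions shows that
\begin{equation}\label{eq:scaling}
\text{replacing each $N_j$ with $e^{w_j}N_j$ multiplies $N_\pi$ by }\exp\int_\T w_{\pi(\zeta)}\ed\zeta.
\end{equation}

We use three results from complex analysis.
\begin{theorem}[Poletsky \cite{Poletsky}]\label{thm:poletsky}
Let $\varphi:V\to[-\infty,\infty)$ be upper semicontinuous. Then $\hat\varphi(z)=\inf\int_\T\varphi(F(\zeta))\ed\zeta$ is plurisubharmonic or identically $-\infty$, where the infimum is over the maps $F$ with $F(0)=z$ that are holomorphic near the closed unit disc.
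\end{theorem}
\begin{theorem}[Ohsawa--Takegoshi \cite{OT}]\label{thm:OT}
Let $\Omega\subseteq V$ be a bounded pseudoconvex domain and $L\subseteq V$ a linear subspace. There is a constant $C$ such that every square integrable holomorphic $f$ on $L\cap\Omega$ has a holomorphic extension $\tilde f$ to $\Omega$ with $\|\tilde f\|_{L^2(\Omega)}\le C\|f\|_{L^2(L\cap\Omega)}$.
\end{theorem}
\begin{theorem}[{Bernstein--Walsh inequality, see \cite[Chapter 5]{Klimek}}]\label{thm:BW}
Let $S\subseteq\mathbb{R}^d$ be compact and convex with nonempty interior, and let $\gamma>0$. There is a neighbourhood of $S$ in $\C^d$ on which every polynomial $p$ satisfies $|p|\le e^{\gamma\deg p}\max_S|p|$.
\end{theorem}
Theorem~\ref{thm:OT} is stated in \cite{OT} for hyperplanes, and the general case follows by iteration. We need the following consequence. Extension estimates of this kind are familiar in complex geometry, see for example \cite{Finski}.

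\begin{lemma}\label{lem:extension}
Let $g=\inf_\pi N_\pi$ and let $L\subseteq V$ be a subspace. The function $g$ is continuous and $\{g\le1\}$ is compact. If $p$ is a homogeneous polynomial of degree $n$ on $L$ with $|p|\le g^n$, then $p$ extends to a homogeneous polynomial $P$ on $V$ with $|P|\le\poly(n)N_j^n$ for all $j$.
\end{lemma}
\begin{proof}
Fix a Euclidean norm and $C$ with $|z|/C\le N_j(z)\le C|z|$ for all $j$. Every $N_\pi$ obeys the same bounds. Hence so does $g$, and $g$ is $C$-Lipschitz.

We claim that $\ln g=\hat\varphi$ for $\varphi=\ln\min_jN_j$. Given $F$ as in Theorem~\ref{thm:poletsky}, let $\pi(\zeta)$ be the first label minimizing $N_j(F(\zeta))$, and let $h$ be the outer function with $|h|=e^{\varphi(F)}+\delta$. The disc $h(0)F/h$ shows that $N_\pi(F(0))\le h(0)$. Letting $\delta\to0$ gives $\ln g\le\hat\varphi$. Conversely, $\hat\varphi$ is plurisubharmonic and at most $\varphi$, so every disc satisfies $\hat\varphi(F(0))\le\int\varphi(F(t\zeta))\ed\zeta$ for $t<1$. Fatou's lemma as $t\to1$ gives $\hat\varphi\le\ln N_\pi$ for every $\pi$, and the claim follows.

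Thus $\Omega=\{g<1\}$ is a bounded pseudoconvex domain, and $|p|\le1$ on $L\cap\Omega$. Theorem~\ref{thm:OT} gives an extension $\tilde p$ whose $L^2$ norm is bounded independently of $p$ and $n$. If $g(z)\le\frac{n}{n+1}$, then $\Omega$ contains the open ball of radius $\frac1{C(n+1)}$ around $z$, so $|\tilde p(z)|\le\poly(n)$ by the mean value inequality. The degree $n$ part $P(z)=\int_\T\zeta^{-n}\tilde p(\zeta z)\ed\zeta$ extends $p$ and obeys the same bound. By homogeneity $|P|\le e\poly(n)g^n$, and $g\le N_j$.
\end{proof}

\section{Boxes with side information}\label{sec:boxes}

\begin{definition}
A \emph{box with side information $\cR$} on $\cH$ is a tuple $(\rho_1,\ldots,\rho_m,\sigma)$, where $\rho_i\ge0$ acts on $\cR\otimes\cH$ and $\sigma>0$ acts on $\cH$. It \emph{relatively submajorizes} a box $(\rho_1',\ldots,\rho_m',\sigma')$ on $\cH'$ with the same side information if some completely positive trace nonincreasing $T:\cB(\cH)\to\cB(\cH')$ satisfies $(\id_\cR\otimes T)(\rho_i)\ge\rho_i'$ for all $i$ and $T(\sigma)\le\sigma'$. It does so \emph{asymptotically} if \eqref{eq:asymptotic} holds for some sequence of such maps $T_n$.
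\end{definition}
The $n$th tensor power of a box has side information $\cR^{\otimes n}$. For $\cR=\C$ we recover the definitions of \cite{BV}.

To write these conditions as a semidefinite program, let $\cE=\cH\otimes\cH'$ and let $J_T\ge0$ be the Choi operator of $T$, so that $\Tr J_T(x^\tp\otimes y)=\Tr yT(x)$. For $\rho\ge0$ the map $J_T\mapsto(\id\otimes T)(\rho)$ is completely positive, and its $n$th tensor power is the corresponding map for $\rho^{\otimes n}$. The map $T$ is trace nonincreasing iff $\Tr_{\cH'}J_T\le I$.

In the rest of this section and in the next two, $\cE$ is arbitrary. We fix $\ell\ge1$ \emph{upper constraints}, each consisting of a completely positive map $\cL_j$ on $\cB(\cE)$ and an operator $B_j$ on its output space. We assume that they are \emph{nondegenerate}:
\begin{equation}\label{eq:nondegenerate}
B_j>0,\qquad\cL_j^*(I)>0\qquad(j=1,\ldots,\ell).
\end{equation}
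This holds for the trace condition, and for every condition $(\id\otimes T)(\sigma_j)\le\sigma_j'$ with $\sigma_j,\sigma_j'>0$.

By a \emph{corner} we mean a compact convex set of positive operators on $\cE$ that contains an invertible operator and, with any $Z$, contains every $Z'$ such that $0\le Z'\le Z$. The $j$th constraint defines a corner, and a \emph{cost} of symmetric positive operators:
\begin{equation}
\begin{aligned}
\cA_j&=\{Z\mid0\le Z\le\cL_j^*(Y)\text{ for some }Y\ge0\text{ with }\Tr B_jY=1\},\\
c_j(J)&=\max_{Z\in\cA_j}J[Z].
\end{aligned}
\end{equation}
Averaging over permutations preserves all our constraints, so we may always assume that solutions are symmetric.

\begin{lemma}\label{lem:cost}
Let $J\ge0$ be symmetric on $\cE^{\otimes n}$, and let $t$ be the least number with $\cL_j^{\otimes n}(J)\le tB_j^{\otimes n}$. Then $c_j(J)\le t\le\poly(n)c_j(J)$.
\end{lemma}
\begin{proof}
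The number $t$ is the norm of $(B_j^{-1/2})^{\otimes n}\cL_j^{\otimes n}(J)(B_j^{-1/2})^{\otimes n}$, and $c_j(J)$ is the maximum over states of the symbol of this operator. Apply Lemma~\ref{lem:symbols}\ref{it:op}.
\end{proof}

\section{Tensor powers of lower constraints}\label{sec:lower}

On matrices $u\in\cE\otimes\C^d$ let $N_j$ be the norm with unit ball $\{u\mid uu^*\in\cA_j\}$. This set is convex because $u\mapsto uu^*$ is convex in the semidefinite order. Right multiplication by a contraction, possibly changing $d$, does not increase $N_j$, and hence does not increase any $N_\pi$. Since $uu^*\le vv^*$ iff $u=vC$ for a contraction $C$, every labelling $\pi:\T\to\{1,\ldots,\ell\}$ defines a set $\cA_\pi$, independent of $d$, by
\begin{equation}
uu^*\in\cA_\pi\iff N_\pi(u)\le1.
\end{equation}
This set is a corner. Its convexity follows by joining two discs $F,F'$ into the block row $(\sqrt t\,F,\sqrt{1-t}\,F')$. For $J\ge0$ on $\cE$ let $c_\pi(J)=\max_{Z\in\cA_\pi}\Tr JZ$.

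\begin{theorem}\label{thm:lower}
Assume \eqref{eq:nondegenerate}. Let $\cK_1,\ldots,\cK_m$ be completely positive maps on $\cB(\cE)$, and let $A_i\ge0$ be operators on their output spaces. The following are equivalent:
\begin{enumerate}
\item\label{it:subexp} there are $J_n\ge0$ with $\cK_i^{\otimes n}(J_n)\ge2^{-o(n)}A_i^{\otimes n}$ and $\cL_j^{\otimes n}(J_n)\le B_j^{\otimes n}$ for all $i,j$;
\item\label{it:poly} the same holds with $1/\poly(n)$ in place of $2^{-o(n)}$;
\item\label{it:single} for every $i$ and every labelling $\pi$ there is a $J\ge0$ on $\cE$ with $\cK_i(J)\ge A_i$ and $c_\pi(J)\le1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly \ref{it:poly} implies \ref{it:subexp}. Assume \ref{it:subexp}. By Lemma~\ref{lem:cost} and \eqref{eq:maximum}, applied to $u\mapsto J_n^{1/2}u^{\otimes n}$ with the Hilbert--Schmidt norm, we have $J_n[Z]\le1$ on $\cA_\pi$. For $X\ge0$ we also have $J_n[\cK_i^*(X)]\ge2^{-o(n)}(\Tr A_iX)^n$. Therefore
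\begin{equation}\label{eq:dual}
X\ge0,\ \cK_i^*(X)\in\cA_\pi\implies\Tr A_iX\le1.
\end{equation}
Let $\mathcal P$ denote the positive cone, and let $\mathcal J=\{J\ge0\mid c_\pi(J)\le1\}$, a compact convex set. If \ref{it:single} fails for $i$ and $\pi$, we can separate $A_i$ from $\cK_i(\mathcal J)-\mathcal P$. This gives $X\ge0$ with $\Tr A_iX>1\ge\Tr J\cK_i^*(X)$ for all $J\in\mathcal J$. By \eqref{eq:dual} the positive operator $\cK_i^*(X)$ is outside $\cA_\pi$, and hence outside $\cA_\pi-\mathcal P$. A second separation gives $J\in\mathcal J$ with $\Tr J\cK_i^*(X)>1$, a contradiction.

Now assume \ref{it:single}. As in \cite{BV}, solutions for the individual $i$ can be averaged, so we fix $i$ and omit it. Write $\cK(Y)=\sum_aK_aYK_a^*$ with output space $\cG$. For $\xi\in\cB(\cG)=\cG\otimes\cG$ consider the block row
\begin{equation}
S\xi=(K_1^*\xi,K_2^*\xi,\ldots)\in\cE\otimes\C^d.
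\end{equation}
By adding zero Kraus operators we ensure $d\ge\dim\cE$. The linear map $S$ satisfies $S^*(Y\otimes I)S=\cK(Y)\otimes I$. With the operator $J$ that \ref{it:single} provides for $\pi$,
\begin{equation}
\|A^{1/2}\xi\|_2^2\le\Tr\xi^*\cK(J)\xi=\Tr J(S\xi)(S\xi)^*\le N_\pi(S\xi)^2.
\end{equation}
This holds for every $\pi$. Thus $S\xi\mapsto A^{1/2}\xi$ is a well defined linear map on the range $L$ of $S$, and its norm at each point is at most $g=\inf_\pi N_\pi$.

The $n$th tensor power of this map has polynomially many coordinates in an orthonormal basis of $\Sym^n(\cG\otimes\cG)$. We extend each of them by Lemma~\ref{lem:extension}. The result is a linear map $W:\Sym^n(\cE\otimes\C^d)\to\Sym^n(\cG\otimes\cG)$ with
\begin{equation}\label{eq:W}
W(S\xi)^{\otimes n}=(A^{1/2}\xi)^{\otimes n},\qquad\|Wu^{\otimes n}\|\le\poly(n)N_j(u)^n
\end{equation}
for all $\xi$, $u$ and $j$. Let $J_n$ be given by Lemma~\ref{lem:symbols}\ref{it:twirl} for $M=W^*W$. Each element of $\cA_j$ is $uu^*$ with $N_j(uU)\le1$ for all unitaries $U$, so $c_j(J_n)\le\poly(n)$. The vectors $\xi^{\otimes n}$ span $\Sym^n(\cG\otimes\cG)$, so on this space \eqref{eq:W} gives
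\begin{equation}
\cK^{\otimes n}(J_n)\otimes I=(S^{\otimes n})^*(J_n\otimes I)S^{\otimes n}\ge(WS^{\otimes n})^*WS^{\otimes n}=A^{\otimes n}\otimes I.
\end{equation}
Lemma~\ref{lem:symbols}\ref{it:pos} yields $\cK^{\otimes n}(J_n)\ge A^{\otimes n}$. By Lemma~\ref{lem:cost}, dividing $J_n$ by a polynomial gives \ref{it:poly}.
\end{proof}

\section{Tensor powers of an equation}\label{sec:equation}

Let $\cK$ be a Hermiticity preserving linear map on $\cB(\cE)$, and let $L$ be the range of $\cK^*$, a subspace closed under adjoints. We assume that
\begin{equation}\label{eq:slater}
A=\cK(G)\text{ for some }G>0,\qquad L\text{ contains a positive definite operator.}
\end{equation}
By separation, the second condition says that $\ker\cK$ contains no nonzero positive operator, that is, the positive solutions of $\cK(J)=A$ form a bounded set. Define
\begin{equation}
\beta_n=\min\{t\mid\exists J\ge0:\ \cK^{\otimes n}(J)=A^{\otimes n},\ \cL_j^{\otimes n}(J)\le tB_j^{\otimes n}\text{ for all }j\}.
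\end{equation}
This sequence is submultiplicative, so $\beta=\lim_n\beta_n^{1/n}$ exists. Comparing symbols, a symmetric $J$ solves the equation iff
\begin{equation}\label{eq:onL}
J[Z]=(\Tr GZ)^n\qquad\text{for all }Z\in L.
\end{equation}

The equation implies an upper constraint of its own. Let $\cS=\{Z\in L\mid Z\ge0,\ \Tr GZ=1\}$, which does not depend on the choice of $G$. Let $\cA_0$ be the corner of positive operators that lie below some element of $\cS$, and let $c_0$ be the corresponding cost. In this section the labels are pairs $(j,j')\in\{0,\ldots,\ell\}^2$, and $N_{jj'}$ is the norm on $\cB(\cE)$ with unit ball
\begin{equation}
\{uv^*\mid uu^*\in\cA_j,\ vv^*\in\cA_{j'}\}=\{X^{1/2}CY^{1/2}\mid X\in\cA_j,\ Y\in\cA_{j'},\ \norm[\infty]{C}\le1\}.
\end{equation}
On the left the number of columns is arbitrary, so block rows again show convexity. Let $\theta_{jj'}\in\{0,\frac12,1\}$ be half the number of nonzero entries of $(j,j')$. For a labelling $\pi$ by pairs put $\theta(\pi)=\int\theta_{\pi(\zeta)}\ed\zeta$ and
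\begin{equation}\label{eq:mu}
\mu_\pi=\min_{\substack{J\in\cB(\cE)\\\cK(J)=A}}\ \max_{N_\pi(Z)\le1}|\Tr JZ|=\max_{\substack{Z\in L\\N_\pi(Z)\le1}}|\Tr GZ|.
\end{equation}
The two expressions agree by the Hahn--Banach theorem. Note that $J$ need not be Hermitian here.

\begin{theorem}\label{thm:equation}
Under the assumptions \eqref{eq:nondegenerate} and \eqref{eq:slater},
\begin{equation}
\lim_{n\to\infty}\beta_n^{1/n}=\sup_{\pi:\,\theta(\pi)>0}\mu_\pi^{1/\theta(\pi)}.
\end{equation}
\end{theorem}

The upper bound on $\beta$ is proved in three steps. We first find a positive operator that nearly satisfies \eqref{eq:onL} on $\cS$. We then correct it to an exact solution whose negative part is small on $\cS$. Finally we remove the negative part from a power of this solution.

The substitution $J\mapsto G^{-1/2}JG^{-1/2}$, $Z\mapsto G^{1/2}ZG^{1/2}$ changes neither side of the theorem, so \emph{we assume $G=I$ until the end of its proof}. Then $\cS$ is the set of states in $L$. It has nonempty interior in the real affine space $\mathbb A$ of Hermitian elements of $L$ with trace one, and the complexification of $\mathbb A$ is $\{Z\in L\mid\Tr Z=1\}$. Fix $M\ge1$ such that $I/M\in\cA_j$ and $\Tr Z\le M$ on $\cA_j$ for $j=0,\ldots,\ell$. As before, $g=\inf_\pi N_\pi$.

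\begin{lemma}\label{lem:jordan}
Let $p$ be a homogeneous polynomial of degree $n$ on $L$ with $p(Z^*)=\overline{p(Z)}$ and $|p|\le g^n$. There are symmetric $H_\pm\ge0$ such that $H_+[Z]-H_-[Z]=p(Z)$ on $L$ and $c_j(H_\pm)\le\poly(n)$ for $j=0,\ldots,\ell$. The same holds with any other corners in place of $\cA_0,\ldots,\cA_\ell$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:extension} gives a symmetric $H$ whose symbol extends $p$ and is bounded by $\poly(n)$ on the unit ball of each $N_{jj'}$. Since $N_{jj'}(Z^*)=N_{j'j}(Z)$, we may replace $H$ with its Hermitian part.

In each $\cA_j$ choose a $\frac1{Mn}$-net for the operator norm with polynomially many points. Replace each point $X'$ with $(nX'+I/M)/(n+1)\in\cA_j$, and let $X_1,X_2,\ldots$ be all the resulting operators. Every $Z\in\bigcup_j\cA_j$ is below some $(1+\frac1n)X_a$. Hence $Z^{\otimes n}\le e\Sigma$, where $\Sigma=\sum_aX_a^{\otimes n}>0$. The block row with entries $(X_a^{1/2})^{\otimes n}$ is $\Sigma^{1/2}$ times a coisometry, so
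\begin{equation}
\|\Sigma^{1/2}H\Sigma^{1/2}\|_1\le\sum_{a,b}\|(X_a^{1/2})^{\otimes n}H(X_b^{1/2})^{\otimes n}\|_1\le\poly(n).
\end{equation}
The last step uses Lemma~\ref{lem:symbols}\ref{it:tr}: the symbol of the $(a,b)$ term at a unitary $U$ is $H[X_b^{1/2}UX_a^{1/2}]$. Set $H_\pm=\Sigma^{-1/2}(\Sigma^{1/2}H\Sigma^{1/2})_\pm\Sigma^{-1/2}$, using the positive and negative parts. Then $c_j(H_\pm)\le e\Tr\Sigma H_\pm\le\poly(n)$.
\end{proof}

\begin{lemma}\label{lem:local}
Let $K\subseteq L$ be compact. Suppose that $|\Tr Z|\le1$ on $K$, with equality only at scalar multiples of elements of $\cS$. For every $\gamma>0$ there is an $\eta>0$ with the following property. If a homogeneous polynomial $p$ of degree $n$ satisfies $|p|\le e^{-\gamma n}$ on $\cS$, then $|p(Z)|\le e^{-\gamma n/2}$ for all $Z\in K$ with $|\Tr Z|\ge e^{-\eta}$.
\end{lemma}
\begin{proof}
By compactness, for small $\eta$ all the points $Z/\Tr Z$ in question lie in the neighbourhood of $\cS$ that Theorem~\ref{thm:BW} provides for $\gamma/2$. Also $|p(Z)|\le|p(Z/\Tr Z)|$.
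\end{proof}

The averaging in the next proof is modelled on the Bernstein--Durrmeyer operators with a weight \cite{BJ}.

\begin{lemma}\label{lem:flat}
Suppose that $\mu_\pi\le1$ for all $\pi$. For every $\epsilon>0$ there is a $\gamma>0$ such that, for infinitely many $k$, some symmetric $W\ge0$ on $\cE^{\otimes k}$ satisfies
\begin{equation}
1-e^{-\gamma k}\le W[Z]\le1\text{ on }\cS,\qquad c_j(W)\le e^{\epsilon k}\quad(j=1,\ldots,\ell).
\end{equation}
\end{lemma}
\begin{proof}
The hypothesis says that $|\Tr Z|\le g(Z)$ on $L$. Apply Lemma~\ref{lem:jordan} to $(\Tr Z)^n$ and let $Q=H_+$. Then $1\le Q[Z]\le\poly(n)$ on $\cS$, and $c_j(Q)\le\poly(n)$ for all $j$.

Fix a small $s\in(0,1)$. For $Y\in\cS$ consider the channel $\cD_Y(Z)=(1-s)Z+s(\Tr Z)Y$. It maps $\cA_j$ into $(1+sM^2)\cA_j$. Choose an interior point $Y_0$ of $\cS$, and $\delta>0$ such that $\cS$ contains the ball of radius $4\delta/s$ around $Y_0$. Balls are taken in $\mathbb A$, with the Hilbert--Schmidt distance.

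Let $(Z_a)$ be a finite $\delta$-net of distinct points in $\cS$, and let $q=\lceil sn\rceil$. Perform a fixed informationally complete measurement on each of $q$ copies of a state, form the linear unbiased estimate of the state, and output the first nearest point of the net. This defines a POVM $(\chi_a)$ of symmetric operators on $\cE^{\otimes q}$. If the estimate is at distance less than $\delta/2$ from $Z\in\cS$, the output is at distance less than $2\delta$. By Hoeffding's inequality there is a $c>0$ such that, for large $q$,
\begin{equation}\label{eq:tail}
\sum_{a:\,\norm[2]{Z-Z_a}\ge2\delta}\chi_a[Z]\le e^{-cq}\qquad(Z\in\cS).
\end{equation}
Also $\chi_a[Z]\to1$ for all $Z\in\cS$ sufficiently near $Z_a$. Hence the integrals $v_a=\int_\cS Q[Y]\chi_a[Y]\ed Y$ are bounded below by a positive constant for large $n$. Here $\ed Y$ is Lebesgue measure on $\mathbb A$, understood as a unit mass if $\mathbb A$ is a point.

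Let $k=n+2q$ and define $W$ by its symbol
\begin{equation}
W[Z]=\sum_a\chi_a[\cD_{Y_0}(Z)]\,f_a(Z),\qquad f_a(Z)=\frac{s^{\dim\mathbb A}}{v_a}\int_\cS(Q\odot\chi_a)[\cD_Y(Z)]\ed Y.
\end{equation}
Composing a symbol with $\cD_Y$ amounts to applying a tensor power of $\cD_Y^*$ to the operator. Therefore $W\ge0$. Moreover, $c_j(W)\le\poly(n)(1+sM^2)^nM^{2q}$, which is at most $e^{\epsilon k}$ if $s$ is small and $n$ is large.

Let $Z\in\cS$ and $Z'=\cD_{Y_0}(Z)\in\cS$. A change of variables gives
\begin{equation}
f_a(Z)=\frac1{v_a}\int_{(1-s)Z+s\cS}Q[Y]\chi_a[Y]\ed Y.
\end{equation}
The domain of integration lies in $\cS$, so $0\le f_a(Z)\le1$ and $W[Z]\le1$. The domain also contains the ball of radius $4\delta$ around $Z'$. If $\norm[2]{Z'-Z_a}<2\delta$, it therefore contains the ball of radius $2\delta$ around $Z_a$, and \eqref{eq:tail} gives $f_a(Z)\ge1-\poly(n)e^{-cq}$. The weights $\chi_a[Z']$ of the other indices sum to at most $e^{-cq}$. Thus $W[Z]\ge1-\poly(n)e^{-cq}$, and the claim follows.
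\end{proof}

\begin{lemma}\label{lem:signed}
Suppose that $\mu_\pi\le1$ for all $\pi$. For every $\epsilon>0$ there is a $\gamma>0$ such that, for infinitely many $k$, some symmetric $P_\pm\ge0$ on $\cE^{\otimes k}$ satisfy
\begin{equation}
P_+[Z]-P_-[Z]=(\Tr Z)^k\text{ on }L,\qquad c_0(P_-)\le e^{-\gamma k},\qquad c_j(P_\pm)\le e^{\epsilon k}\quad(j\ge1).
\end{equation}
\end{lemma}
\begin{proof}
Fix a small $\kappa>0$. Replace $\cA_j$ with $e^{-\kappa}\cA_j$ for $j\ge1$, keep $\cA_0$, and mark the resulting quantities with a tilde. By \eqref{eq:scaling}, $\tilde N_\pi=e^{\kappa\theta(\pi)}N_\pi$.

We check that $K=\{Z\in L\mid\tilde g(Z)\le1\}$ satisfies the hypothesis of Lemma~\ref{lem:local}. It is compact, and $|\Tr Z|\le g(Z)\le1$ on it. H\"older's inequality gives $\norm[1]{Z}\le M^{\theta_{jj'}}N_{jj'}(Z)$. By \eqref{eq:maximum} and \eqref{eq:scaling} it follows that $\norm[1]{Z}\le M^{\theta(\pi)}N_\pi(Z)$. Choose $t>0$ with $M^t\le e^\kappa$. For $Z\in L$ and every $\pi$,
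\begin{equation}
|\Tr Z|\norm[1]{Z}^t\le e^{\kappa\theta(\pi)}N_\pi(Z)^{1+t}\le\tilde N_\pi(Z)^{1+t}.
\end{equation}
So if $Z\in K$ and $|\Tr Z|=1$, then $\norm[1]{Z}\le1$. This forces $Z/\Tr Z$ to be a state, as required.

Take $W$ from Lemma~\ref{lem:flat} with $\kappa$ in place of $\epsilon$. Denote its degree by $n$ and its exponent by $\gamma_0$. Then $\tilde c_j(W)\le1$ for $j=0,\ldots,\ell$, so $|W[Z]|\le1$ on $K$ by \eqref{eq:CS} and \eqref{eq:maximum}. Put $q=\lceil\kappa n\rceil$, $k=n+q$ and
\begin{equation}
p(Z)=\big((\Tr Z)^n-W[Z]\big)(\Tr Z)^q.
\end{equation}
Let $\eta$ be given by Lemma~\ref{lem:local} for $\gamma_0$. On $K$ we have $|p(Z)|\le e^{-\gamma_0n/2}$ where $|\Tr Z|\ge e^{-\eta}$, and $|p(Z)|\le2e^{-\eta q}$ elsewhere. Both bounds decay exponentially in $k$.

Apply Lemma~\ref{lem:jordan}, with the new corners, to a suitable multiple of $p$. For some $\gamma>0$ and all large $n$ under consideration we get $H_\pm\ge0$ with $H_+[Z]-H_-[Z]=p(Z)$ on $L$ and $\tilde c_j(H_\pm)\le e^{-\gamma k}$ for all $j$. Set
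\begin{equation}
P_+=W\odot I^{\otimes q}+H_+,\qquad P_-=H_-.
\end{equation}
The first two claims hold by construction. For $j\ge1$ we have $c_j(P_\pm)\le e^{\kappa n}M^q+e^{\kappa k}$, which is at most $e^{\epsilon k}$ if $\kappa$ is small and $n$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equation}]
Multiplying every $B_j$ by $t>0$ divides $\beta$ by $t$ and, by \eqref{eq:scaling}, divides $\mu_\pi$ by $t^{\theta(\pi)}$. If $\theta(\pi)=0$, then $\mu_\pi\le1$ because $\norm[1]{Z}\le N_{00}(Z)$. It is therefore enough to show that $\beta\le1$ iff $\mu_\pi\le1$ for all $\pi$.

Suppose that $\beta\le1$, and let $J_n$ be symmetric optimal solutions. Then $c_0(J_n)=1$ by \eqref{eq:onL}, and $c_j(J_n)\le2^{o(n)}$ for $j\ge1$. By \eqref{eq:CS} and \eqref{eq:maximum}, $|\Tr Z|^n=|J_n[Z]|\le2^{o(n)}N_\pi(Z)^n$ on $L$. Hence $\mu_\pi\le1$.

Conversely, suppose that all $\mu_\pi\le1$. Fix $\epsilon>0$ and take $\gamma$ and $P_\pm$ from Lemma~\ref{lem:signed}. We first represent $P_-$ on $L$ by an operator of small norm, using more copies. The set $K=\{Z\in L\mid\norm[1]{Z}\le1\}$ satisfies the hypothesis of Lemma~\ref{lem:local}. Let $\eta$ be the constant it gives for $\gamma$, and choose a positive integer $b$ with $Me^{-\eta b}\le e^{-\gamma/2}$. Every state belongs to $M\cA_0$, so $|P_-[Z]|\le M^k$ on $K$ by \eqref{eq:CS}. Distinguishing whether $|\Tr Z|\ge e^{-\eta}$ or not, we obtain
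\begin{equation}
|P_-[Z](\Tr Z)^{bk}|\le e^{-\gamma k/2}\qquad(Z\in K).
\end{equation}
Apply Lemma~\ref{lem:extension} with the trace norm as the only norm, take the Hermitian part, and use Lemma~\ref{lem:symbols}\ref{it:op}. This gives a Hermitian symmetric $E$ on $(b+1)k$ copies with
\begin{equation}
E[Z]=P_-[Z](\Tr Z)^{bk}\text{ on }L,\qquad\norm[\infty]{E}\le\poly(k)e^{-\gamma k/2}.
\end{equation}

Choose an odd $h$ with $M^{b+1}\le e^{\epsilon h}$. Then take $k$ so large that $\norm[\infty]{E}\le1/h$ and $e^{\epsilon k}\ge2$. Pairing consecutive terms of the binomial expansion gives
\begin{equation}\label{eq:binomial}
(x-y)^h=\sum_{l\text{ even},\,l<h}\binom hlx^{h-l-1}y^l(x-t_ly),\qquad t_l=\frac{h-l}{l+1}\in(0,h].
\end{equation}
On $n=(h+b)k$ copies define
\begin{equation}
J=\sum_{l\text{ even},\,l<h}\binom hlP_+^{\odot(h-l-1)}\odot P_-^{\odot l}\odot\big(I+(1-t_l)E\big).
\end{equation}
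The last factor lies between $0$ and $2I$, so $J\ge0$. Let $Z\in L$ have trace one, and put $x=P_+[Z]$ and $y=P_-[Z]$. Since $x-y=1$, the symbol of the last factor is $x-t_ly$, and \eqref{eq:binomial} gives $J[Z]=1$. By homogeneity and continuity $J$ satisfies \eqref{eq:onL}. Finally, for $j\ge1$,
\begin{equation}
c_j(J)\le2^he^{\epsilon k(h-1)}M^{(b+1)k}\le e^{3\epsilon n}.
\end{equation}
By Lemma~\ref{lem:cost}, $\beta_n\le\poly(n)e^{3\epsilon n}$ for infinitely many $n$. As $\epsilon$ was arbitrary, $\beta\le1$.
\end{proof}

\begin{example}
Take $\ell=1$, $\cL_1(J)=\Tr CJ$ with $C>0$, and $B_1=1$. Under \eqref{eq:slater}, Theorem~\ref{thm:equation} gives the exponent of the standard-form program
\begin{equation}
\min\{\Tr C^{\otimes n}J\mid J\ge0,\ \cK^{\otimes n}(J)=A^{\otimes n}\}.
\end{equation}
Assumption \eqref{eq:slater} holds when $\cK$ is a partial trace and $A=I$. The program then computes the least probability of losing all of $n$ parallel repetitions of a two-message quantum test \cite{MW}. For singular $C\ge0$, the limit $\beta$ is the infimum over $\delta>0$ of its values for $C+\delta I$, because $\beta=\inf_n\beta_n^{1/n}$ and the infima can be interchanged.
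\end{example}

\section{Conditions for asymptotic, many-copy and heralded transformations}\label{sec:conditions}

We return to $\cE=\cH\otimes\cH'$. Let the first upper constraint be the trace condition and the second be $T(\sigma)\le\sigma'$. The corner $\cA_1$ consists of the positive operators below some $\omega^\tp\otimes I$, and $\cA_2$ of those below some $\sigma^\tp\otimes{\sigma'}^{-1/2}\tau{\sigma'}^{-1/2}$, where $\omega$ and $\tau$ are states. In this case the costs $c_\pi$ of Section~\ref{sec:lower} can be computed. The result is related to Pisier's description of regular operators by interpolation \cite{Pisier}, and we give a direct proof.

\begin{proposition}\label{prop:alpha}
Let $\pi:\T\to\{1,2\}$ take the value $1$ on a set of measure $1/\alpha$, where $\alpha\in[1,\infty]$. Then $c_\pi(J_T)=\norm[\alpha]{T}$ for every completely positive $T$.
\end{proposition}
\begin{proof}
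For $\alpha\in\{1,\infty\}$ the labelling is essentially constant and the claim follows from the definitions. Otherwise put $t=1/\alpha$, and let $h$ be the holomorphic function on the unit disc with $h(0)=t$ whose real part is the harmonic extension of the indicator of $\{\pi=1\}$. Define
\begin{equation}
\Phi(x)={\sigma'}^{\frac{t-1}2}\,T\big(\sigma^{\frac{1-t}2}x\sigma^{\frac{1-t}2}\big)\,{\sigma'}^{\frac{t-1}2}.
\end{equation}
By duality of the Schatten norms, $\nu=\norm[\alpha]{T}$ is the maximum of $\Tr\tau^{1-t}\Phi(\omega^t)$ over states $\omega$ and $\tau$.

For invertible states $\omega,\tau$ consider the disc
\begin{equation}
F=(\sigma^\tp)^{\frac{1-h}2}(\omega^\tp)^{\frac h2}\otimes{\sigma'}^{\frac{h-1}2}\tau^{\frac{1-h}2}.
\end{equation}
Imaginary powers are unitary, so $F(\zeta)F(\zeta)^*\in\cA_{\pi(\zeta)}$ almost everywhere. Also $\Tr J_TF(0)F(0)^*=\Tr\tau^{1-t}\Phi(\omega^t)$. Hence $c_\pi(J_T)\ge\nu$.

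For the reverse inequality we may assume $J_T>0$, since both sides are continuous in $T$. At a maximizing pair $\omega,\tau$, the equality case of H\"older's inequality gives
\begin{equation}\label{eq:schur}
\Phi(\omega^t)=\nu\tau^t,\qquad\Phi^*(\tau^{1-t})=\nu\omega^{1-t}.
\end{equation}
In particular both states are invertible. Let $K_a$ be Kraus operators of $\Phi$, and let $T_z$ be the map with Kraus operators
\begin{equation}
K_a(z)={\sigma'}^{\frac{1-z}2}\tau^{\frac{z-t}2}K_a\,\omega^{\frac{t-z}2}\sigma^{\frac{z-1}2}.
\end{equation}
Then $T_t=T$. By \eqref{eq:schur}, $T_z^*(I)=\nu I$ when $\operatorname{Re}z=1$, and $T_z(\sigma)=\nu\sigma'$ when $\operatorname{Re}z=0$. Write $J_{T_z}=V(z)V(z)^*$, where the columns of $V(z)$ are the vectorized Kraus operators. Let $F$ be any disc with $F(\zeta)F(\zeta)^*\in\cA_{\pi(\zeta)}$ almost everywhere. The function $V(\overline{h(\zeta)})^*F(\zeta)$ is bounded and holomorphic, and its squared Hilbert--Schmidt norm is at most $\nu$ on the circle. At the origin this gives $\Tr J_TF(0)F(0)^*\le\nu$, so $c_\pi(J_T)\le\nu$.
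\end{proof}

For two boxes with the same side information, consider the convex programs
\begin{equation}
\nu_{\alpha,i}=\min\{\norm[\alpha]{T}\mid T\text{ completely positive},\ (\id\otimes T)(\rho_i)\ge\rho_i'\},
\end{equation}
with value $\infty$ when there is no such $T$.

\begin{theorem}\label{thm:boxes}
Let $(\rho_1,\ldots,\rho_m,\sigma)$ and $(\rho_1',\ldots,\rho_m',\sigma')$ be boxes with side information $\cR$, so in particular $\sigma,\sigma'>0$.
\begin{enumerate}
\item The first box asymptotically relatively submajorizes the second iff $\nu_{\alpha,i}\le1$ for all $i$ and all $\alpha\in[1,\infty)$. In that case \eqref{eq:asymptotic} holds with $1/\poly(n)$ in place of $2^{-o(n)}$.
\item If $\sup_{\alpha,i}\nu_{\alpha,i}<1$, then for all large $n$ the $n$th power of the first box relatively submajorizes the $n$th power of the second.
\item The box $(2^{-R}\rho_1',\ldots,2^{-R}\rho_m',2^{-r}\sigma')$ is asymptotically relatively submajorized by the first box iff
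\begin{equation}\label{eq:exponent}
R\ge\max_i\sup_{\alpha\ge1}\left[\frac{\alpha-1}{\alpha}r+\log_2\nu_{\alpha,i}\right].
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:lower} and Proposition~\ref{prop:alpha} give the first claim with $\alpha\in[1,\infty]$. The condition at $\alpha=\infty$ follows from the others by compactness, because $\norm[\alpha]{T}$ is jointly continuous in $(1/\alpha,T)$ and the sets $\{T\mid\norm[\alpha]{T}\le1\}$ are uniformly bounded. For the second claim, apply the first with $(1+\delta)\rho_i'$ in place of $\rho_i'$ for a small $\delta>0$, and note that $(1+\delta)^n\ge\poly(n)$ eventually. The rescaling in the third claim multiplies $\nu_{\alpha,i}$ by $2^{-R+\frac{\alpha-1}{\alpha}r}$.
\end{proof}

If $\cR=\C$ and $\rho_i\ne0$, then $\nu_{\alpha,i}=\norm[\alpha,\sigma']{\rho_i'}/\norm[\alpha,\sigma]{\rho_i}$. Indeed, this is a lower bound by monotonicity of the norm, and it is attained by $T(X)=\Tr(XY)\rho_i'$ with a suitably scaled norming functional $Y\ge0$ of $\rho_i$. Thus Theorem~\ref{thm:boxes} contains the characterization of the asymptotic preorder in \cite{BV}. With finitely many upper bounds $T(\sigma_j)\le\sigma_j'$, where $\sigma_j,\sigma_j'>0$, Theorem~\ref{thm:lower} gives a necessary and sufficient condition without the commutativity assumed in the explicit criterion of \cite{BVeq}.

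We turn to exact transformations that are allowed to fail.

\begin{corollary}\label{cor:heralded}
Let $\rho\ge0$ act on $\cR\otimes\cH$ with $\Tr_\cR\rho>0$. Suppose that $\rho'=(\id\otimes T_0)(\rho)$ for some map $T_0$ with positive definite Choi operator. Let $p_n$ be the largest $p$ for which a completely positive trace nonincreasing $T$ satisfies
\begin{equation}
(\id\otimes T)(\rho^{\otimes n})=p\,{\rho'}^{\otimes n},\qquad T(\sigma_j^{\otimes n})\le{\sigma_j'}^{\otimes n}
\end{equation}
for a given finite, possibly empty, list of pairs $\sigma_j,\sigma_j'>0$. Then
\begin{equation}
\lim_{n\to\infty}-\frac1n\log_2p_n=\sup_{\pi:\,\theta(\pi)>0}\frac{\log_2\mu_\pi}{\theta(\pi)},
\end{equation}
where $\mu_\pi$ is defined by \eqref{eq:mu} for $\cK(J_T)=(\id\otimes T)(\rho)$ and $A=\rho'$, with the trace condition and the listed pairs as upper constraints.
\end{corollary}
\begin{proof}
Assumption \eqref{eq:slater} holds with $G=J_{T_0}$, since $\cK^*(I)=(\Tr_\cR\rho)^\tp\otimes I>0$. Dividing $T$ by $p$ shows that $p_n=1/\beta_n$.
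\end{proof}

\begin{example}
The equation is more restrictive than the inequality even for $\cR=\C$, with $\rho,\rho'>0$ and one pair $\sigma,\sigma'$. Put $Q=\Tr\rho^2\sigma^{-1}$, $Q'=\Tr{\rho'}^2{\sigma'}^{-1}$ and $Y=\rho'{\sigma'}^{-1}$. The element $Z=\rho^\tp\otimes Y$ of $L$ equals $uv^*$ with $u=\rho^\tp(\sigma^\tp)^{-1/2}\otimes I$ and $v=(\sigma^\tp)^{1/2}\otimes Y^*$. Hence $N_{12}(Z)\le\sqrt{QQ'}$, while $\Tr GZ=Q'$. The constant labelling $(1,2)$ shows that $p_n\ge2^{-o(n)}$ requires $Q\ge Q'$. Since squaring is not operator monotone, this can fail with $\rho'\le\rho$ and $\sigma'=\sigma$, where relative submajorization holds trivially.
\end{example}

\section{Application to state discrimination}\label{sec:discrimination}

\subsection{A steered null hypothesis}

Let $\rho$ be a state on $\cR\otimes\cH$ and let $\sigma$ be an invertible state on $\cH$. Suppose that an adversary measures $\cR^{\otimes n}$ jointly and postselects on an outcome. A test $0\le\Pi\le I$ on $\cH^{\otimes n}$ accepts every resulting state with probability at least $p$ iff
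\begin{equation}
\Tr_{\cH^{\otimes n}}\big[(I\otimes\Pi)\rho^{\otimes n}\big]\ge p\,(\Tr_\cH\rho)^{\otimes n}.
\end{equation}
This is a lower constraint with $\cH'=\C$ and $\rho'=\Tr_\cH\rho$. Let $\mathcal C$ be the compact convex set of states that the adversary can produce from one copy. For $\sigma'=1$ the minimax theorem gives $1/\nu_{\alpha,1}=\min_{\omega\in\mathcal C}\norm[\alpha,\sigma]{\omega}$. By \eqref{eq:exponent}, acceptance probability at least $2^{-Rn-o(n)}$ is compatible with $\Tr\sigma^{\otimes n}\Pi\le2^{-rn}$ iff
\begin{equation}
R\ge\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\Big[r-\min_{\omega\in\mathcal C}\widetilde D_\alpha(\omega\|\sigma)\Big].
\end{equation}
Joint measurements therefore do not help the adversary at the level of this exponent. Related adversarial models are studied in \cite{FFF}.

\subsection{Identifying a sequence of states}

Let $\omega_1,\ldots,\omega_m$ be states and let $\sigma$ be an invertible state. The experimenter receives either $\sigma^{\otimes n}$ or $\omega_{\mathbf x}=\omega_{x_1}\otimes\cdots\otimes\omega_{x_n}$, and in the second case has to name the entire string $\mathbf x$. The multiple hypothesis problem of \cite{BV} is the restriction of this task to constant strings. For numbers $a_x\ge0$ and $b_x>0$, write $a_{\mathbf x}$ and $b_{\mathbf x}$ for their products along a string.

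\begin{proposition}
The following are equivalent:
\begin{enumerate}
\item for every $n$ there are operators $\Pi_{\mathbf x}\ge0$ with $\sum_{\mathbf x}\Pi_{\mathbf x}\le I$ such that, uniformly in $\mathbf x$,
\begin{equation}
\Tr\omega_{\mathbf x}\Pi_{\mathbf x}\ge2^{-o(n)}a_{\mathbf x},\qquad\Tr\sigma^{\otimes n}\Pi_{\mathbf x}\le b_{\mathbf x};
\end{equation}
\item for every $\alpha\in[1,\infty)$ there are operators $\Pi_1,\ldots,\Pi_m\ge0$ on $\cH$ with $\Tr\omega_x\Pi_x\ge a_x$ for all $x$ and
\begin{equation}
\sum_{x=1}^mb_x^{1-\alpha}(\Tr X\Pi_x)^\alpha\le\Tr\left(\sigma^{\frac{1-\alpha}{2\alpha}}X\sigma^{\frac{1-\alpha}{2\alpha}}\right)^\alpha\qquad\text{for all }X\ge0.
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
Apply Theorem~\ref{thm:boxes} to the boxes $(\rho,\sigma)$ and $(\rho',\sigma')$, where
\begin{equation}
\rho=\sum_x\ketbra xx\otimes\omega_x,\qquad\rho'=\sum_xa_x\ketbra xx\otimes\ketbra xx,\qquad\sigma'=\sum_xb_x\ketbra xx.
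\end{equation}
Dephasing the output preserves all the constraints and does not increase $\norm[\alpha]{T}$. On one copy we may therefore restrict to maps of the form $T(X)=\sum_x\Tr(X\Pi_x)\ketbra xx$, and likewise on $n$ copies. For such maps the two conditions of the theorem are the two stated here.
\end{proof}

For $\alpha=1$ the second condition says that $\sum_x\Pi_x\le I$, so it involves all the states jointly. The reduction to pairwise divergences found in \cite{BV} thus depends on the index being the same for every copy.

\end{document}
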